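\documentclass[11pt]{article}
\usepackage{indentfirst}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\X}{\mathcal{X}}
\newcommand{\e}{\varepsilon}

\title{\textbf{Drag-Tracking Guidance under Input Saturation: Counterexamples and a Short Convergence Proof for Bounded Control Signals}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the convergence theorem of Yan, He and Wei for a drag-tracking guidance law with a high-gain observer and a Nussbaum type function. The theorem is false as stated, so it cannot be proved at full strength. Its proof applies a lemma that requires the unsaturated control signal $u$ to be bounded, and this can fail. We give a short proof of the theorem with that hypothesis added, with explicit flight-domain bounds on the coefficients, and with one misprint in the law corrected. If $|u|\le U$ eventually, where $U\ge1$, then for small controller and observer parameters $\e_0,\e$ the tracking state converges exponentially to a ball of radius $C\e_0^{1/3}(1+\e_0^2\sqrt{\ln U})$. The proof rests on Taylor's formula, one exact identity and one scalar differential inequality. Examples show that the hypothesis on $u$ can be met, and that small uncertainty and small initial error cannot replace it.

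\medskip
\noindent\textbf{Key words:} Entry guidance, drag-tracking, input saturation, Nussbaum function, interpolation inequality.
\end{abstract}

\section{Introduction}

In drag-tracking guidance, an entry vehicle modulates its bank angle so that the measured drag follows a stored profile. The drag error obeys a second order equation, but its rate is not measured accurately. Yan and He \cite{YH} therefore estimated the rate by a high-gain observer \cite{EK}, and proved input-to-state stability for an unconstrained input.

The true input is the cosine of the bank angle, so it is bounded. Wen, Zhou, Liu and Su \cite{Wen} proposed to replace a saturation by a smooth function $g(u)$ and to compensate the factor $g'(u)$ by a Nussbaum gain \cite{Nussbaum}. Yan, He and Wei \cite{YHW} combined this device with the observer and with integral feedback. Their main result, \cite[Theorem 1]{YHW}, asserts that the tracking state converges to a small residual set whenever two parameters $\e_0$ and $\e$ are small enough. Their argument, which is the only one we know of, uses a composite Lyapunov function and a lemma on exponentially weighted Nussbaum integrals.

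That lemma assumes $g'(u(t))\ge\rho_{\min}>0$, whereas only $g'(u(t))>0$ is checked in \cite{YHW}. For $g=\tanh$, the missing condition says exactly that $u$ is bounded. Emami, Castaldi and Banazadeh \cite[Section 3.6.4]{ECB} have already questioned proofs of this type, because they obtain boundedness under saturation without using any stability property of the plant.

This paper makes three contributions. First, we show that \cite[Theorem 1]{YHW} is false without a further hypothesis. What we prove is consequently a corrected theorem, and not the printed one. Second, we prove convergence for every solution that stays in the flight domain (Assumption \ref{ass}) and has bounded $u$. The guidance law is that of \cite{YHW}, up to a misprint. The thresholds for $\e_0$ and $\e$ are independent of each other and of the bound on $u$, and the residual set is explicit. Third, the proof is elementary: it needs no Lyapunov equation, no composite Lyapunov function and no lemma on weighted Nussbaum integrals. Its ingredients are classical, namely the observer scaling of \cite{EK}, interpolation between derivatives \cite{Landau}, and the use of a primitive of the Nussbaum function \cite{Nussbaum,WB}. The simplification comes from applying that primitive to the input filter, where the factor $g'(u)$ does not occur.

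Section \ref{pre} states two facts from calculus, and Section \ref{model} recalls the model. The theorem is proved in Section \ref{law}. Section \ref{ex} contains the examples, and Section \ref{con} concludes.

\section{Preliminary}\label{pre}

Write $\osc_J z=\max_J z-\min_J z$, and let
\[
N(s)=e^{s^2}\cos\Big(\frac{\pi}{2}s\Big),\qquad M(s)=\int_0^sN(\sigma)\,\mathrm d\sigma .
\]

\begin{lemma}\label{lobe}
If $J$ is a compact interval of length $L\ge16$, then $\osc_JM\ge e^L$.
\end{lemma}

\begin{lemma}[Landau type inequality]\label{landau}
If $z\in C^3[t,t+2h]$, $|z|\le M_0$ and $|z'''|\le M_3$, then both $h|z'(t)|$ and $h^2|z''(t)|$ are at most $4M_0+2h^3M_3$.
\end{lemma}

Both are proved in a few lines in the Appendix.

\section{Model Description}\label{model}

Let $D$ be the drag acceleration and $D^*$ its reference. Put $x_1=D-D^*$ and $x=[x_0,x_1,x_2]^T$. The design model \cite[Eqs. (13), (20)]{YHW} is
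\begin{subequations}\label{plant}
\begin{gather}
\dot x_0=x_1,\qquad \dot x_1=x_2,\qquad \dot x_2=\varphi+g_0\,g(u)+\Delta_s,\label{chain}\\
\tau\dot u=-u+u_c,\label{filter}\\
\dot D=p+\delta D.\label{rate}
\end{gather}
\end{subequations}
Here $g(u)=\tanh u$, $\tau>0$ and $\varphi=f-\ddot D^*$. The functions $f,g_0,p$ of $(D,t)$ are known and smooth, and $\delta,\Delta_s$ are continuous uncertainties. Their expressions in the flight variables will not be needed.

\begin{assumption}[flight domain]\label{ass}
The solution is defined for all $t\ge0$, and along it
\[
|\Delta_s|\le l\|x\|+d,\qquad
|\delta|,\ |\varphi|,\ |\dot\varphi|,\ |g_0|,\ |g_0^{-1}|,\ |\dot g_0|\ \le c_0,
\]
where $l,d,c_0$ are fixed constants.
\end{assumption}

\begin{remark}
The bounds on $\Delta_s$ and $\delta$ and the invertibility of $g_0$ are assumed in \cite{YHW}, on a flight domain that is left unspecified. The remaining bounds are not listed there. They hold if the flight variables stay in a compact set on which the model is smooth and $g_0\ne0$, and if the reference and the aerodynamic data have bounded derivatives. We do not assume that $x$ is bounded.
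\end{remark}

\section{Guidance Law Analysis}\label{law}

Fix positive constants $k,\gamma_x,h_1,h_2,\alpha_1,\alpha_2,\alpha_3$ for which
\[
F_0=\begin{bmatrix}-h_1&1\\-h_2&0\end{bmatrix},\qquad
A_0=\begin{bmatrix}0&1&0\\0&0&1\\-\alpha_3&-\alpha_2&-\alpha_1\end{bmatrix}
\]
are Hurwitz. The observer of \cite{YHW} is
\begin{equation}\label{obs}
\dot{\hat x}_1=\hat x_2+\frac{h_1}{\e}(x_1-\hat x_1),\qquad
\dot{\hat x}_2=\varphi+g_0\,g(u)+\frac{h_2}{\e^2}(x_1-\hat x_1).
\end{equation}
The virtual control $y$ and its error $w$, called $g^*$ and $\widetilde g$ in \cite{YHW}, are defined by
\begin{equation}\label{virt}
g_0y=-\varphi-\frac{\alpha_3}{\e_0^3}x_0-\frac{\alpha_2}{\e_0^2}x_1-\frac{\alpha_1}{\e_0}\hat x_2,\qquad w=g(u)-y.
\end{equation}
Regard $y$ as a function of $(t,x_0,D,\hat x_2)$, and put $b=\partial y/\partial D$. The guidance law is
\begin{subequations}\label{ctrl}
\begin{gather}
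u_c=\tau N(\X)\bar u,\qquad \dot\X=\gamma_x\bar uw,\qquad \bar u=\frac1\tau g'(u)u-G-kw,\label{ctrla}\\
G=\frac12(g_0^2+b^2D^2)w-\frac{\partial y}{\partial t}-\frac{\partial y}{\partial x_0}x_1-bp-\frac{\partial y}{\partial\hat x_2}\dot{\hat x}_2.
\end{gather}
\end{subequations}
By the chain rule and (\ref{rate}),
\begin{equation}\label{ubar}
\bar u=\frac1\tau g'(u)u+\dot y-bD\delta-\Big(k+\frac12g_0^2+\frac12b^2D^2\Big)w.
\end{equation}

\begin{remark}
In \cite{YHW} the term $\frac12b^2D^2w$ of $G$ is printed as $\frac12(bDw)^2$. This is a misprint: in \cite[Eq. (31)]{YHW} it is the product $wG$ that must contain $\frac12(bDw)^2$.
\end{remark}

\begin{theorem}\label{main}
There are positive constants $\e_0^*,\e^*,C,\lambda$, depending only on $l,d,c_0$ and the fixed design constants, with the following property. Let $0<\e_0<\e_0^*$, $0<\e<\e^*$ and $U\ge1$. If a solution of (\ref{plant})--(\ref{ctrl}) satisfies Assumption \ref{ass} and $|u(t)|\le U$ for all large $t$, then
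\begin{equation}\label{result}
\|x(t)\|\le Ke^{-\lambda t}+C\e_0^{1/3}\big(1+\e_0^2\sqrt{\ln U}\big),\qquad t\ge0,
\end{equation}
where $K$ depends on the solution.
\end{theorem}

\begin{proof}
The letter $C$ denotes constants that are independent of $\e_0,\e,U$ and the solution. We take $\e_0,\e\le1$.

\emph{Step 1: $y$ controls $x$.} Let $m=1+\|x\|$. Since $|g|\le1$, we have $\|\dot x\|\le c_1m$ for some $c_1>0$, and so $m(s)\le m(t)e^{c_1|s-t|}$. The scaled observer error $\eta=[(x_1-\hat x_1)/\e,\ x_2-\hat x_2]^T$ obeys
\begin{equation}\label{eta}
\dot\eta=\e^{-1}F_0\eta+[0,1]^T\Delta_s.
\end{equation}
Choose $c_2>0$ with $\|e^{F_0t}\|\le Ce^{-c_2t}$, and set $\e^*=\min\{1,c_2/(2c_1)\}$. Then
\[
\|\eta(t)\|\le Ce^{-c_2t/\e}\|\eta(0)\|+Cm(t)\int_0^te^{-c_2(t-s)/(2\e)}\,\mathrm ds\le C\e\,m(t)
\]
from some time $T$ on. By (\ref{obs}), $|\hat x_2|+|\dot{\hat x}_2|\le Cm$ on $[T,\infty)$. Enlarge $T$ so that also $|u|\le U$ there.

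Fix $t\ge T$, and put
\[
I=[t,t+1],\qquad Y=\max_I|y|,\qquad \Lambda=\e_0^{-3}m(t)\ge1.
\]
Equation (\ref{virt}) and its derivative give, on $I$,
\begin{equation}\label{crude}
|y|+|\dot y|\le C\Lambda,\qquad |x_0|\le C\big(\e_0^3Y+\e_0m(t)\big).
\end{equation}
Moreover $|\dot x_2|\le Cm(t)$ on $I$. Lemma \ref{landau} with $z=x_0$ and $h=\frac12\e_0^{1/3}$ therefore yields
\[
\|x(t)\|\le C\e_0^{7/3}Y+C\e_0^{1/3}(1+\|x(t)\|).
\]
Choose $\e_0^*\le1$ so that the last coefficient is at most $\frac12$ for $\e_0<\e_0^*$. Then
\begin{equation}\label{xy}
\|x(t)\|\le C\big(\e_0^{1/3}+\e_0^{7/3}Y\big),\qquad\text{and hence}\qquad
\Lambda\le C\big(\e_0^{-3}+\e_0^{-2/3}Y\big).
\end{equation}

\emph{Step 2: the oscillation of $\X$ on $I$.} By (\ref{filter}) and (\ref{ctrla}),
\[
N(\X)\dot\X=\gamma_x(\tanh u-y)(\dot u+u/\tau),
\]
which is the identity
\begin{equation}\label{identity}
\frac{\mathrm d}{\mathrm dt}\Big[\frac{M(\X)}{\gamma_x}-\ln\cosh u+yu\Big]=u\Big(\dot y+\frac w\tau\Big).
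\end{equation}
On $I$, the quantities $\ln\cosh u$ and $yu$ and the right side are at most $CU\Lambda$ in modulus. Thus $\osc_IM(\X)\le CU\Lambda$, and Lemma \ref{lobe} with $J=\X(I)$ gives
\begin{equation}\label{oscX}
\osc_I\X\le\max\{16,\ln(CU\Lambda)\}\le C(\Lambda+\ln U).
\end{equation}

\emph{Step 3: $y$ contracts.} Multiply (\ref{ubar}) by $w$. Since $|g'(u)u|\le1$, $-wbD\delta\le\frac12(bDw)^2+\frac12\delta^2$, and $w=g-y$ with $|g|\le1$, we get
\[
\frac{\dot\X}{\gamma_x}\le w\dot y-kw^2+\frac{|w|}{\tau}+\frac{\delta^2}2
\le-y\dot y-\frac k2y^2+|\dot y|+C.
\]
Hence, on $I$,
\begin{equation}\label{scalar}
\frac{\mathrm d}{\mathrm dt}y^2+ky^2\le C\Lambda-\frac2{\gamma_x}\dot\X.
\end{equation}
For $s\in I$, integration by parts with the primitive $\X-\X(t)$ shows that $|\int_t^se^{-k(s-\sigma)}\dot\X(\sigma)\,\mathrm d\sigma|\le2\osc_I\X$. Put $E=\e_0^{-3}+\ln U$ and $\theta=\frac14(1-e^{-k})$. We integrate (\ref{scalar}) and use (\ref{oscX}), and then (\ref{xy}) and Young's inequality:
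\begin{align*}
y(s)^2&\le e^{-k(s-t)}y(t)^2+C(\Lambda+\ln U)\\
&\le e^{-k(s-t)}y(t)^2+\theta Y^2+CE,\qquad s\in I.
\end{align*}
Maximizing over $s$ gives $Y^2\le2y(t)^2+CE$. Taking $s=t+1$ then gives
\[
y(t+1)^2\le q\,y(t)^2+CE,\qquad q=e^{-k}+2\theta<1.
\]
This holds for all $t\ge T$. By iteration, $y(t)^2$ and $Y^2$ are at most $K'q^t+CE$, where $K'$ depends on the solution. Inserting this in (\ref{xy}) proves (\ref{result}) with $\lambda=-\frac12\ln q$, after $K$ is enlarged to cover $[0,T]$.
\end{proof}

\begin{remark}
The choice $U=\exp(\e_0^{-4})$ gives a statement with no hypothesis on $u$. For $\e_0<\e_0^*$ and $\e<\e^*$, along every solution satisfying Assumption \ref{ass}, either $x$ converges to the ball of radius $2C\e_0^{1/3}$, or $|u|$ exceeds $\exp(\e_0^{-4})$ at arbitrarily late times.
\end{remark}

\begin{remark}
Even for bounded $u$, the estimate \cite[Eq. (38)]{YHW} does not show that the residual set is small. It contains an unquantified bound $\X_d$ on the Nussbaum integral, and its factor $1/(\lambda_1\lambda_3)$ is at least $1/k$ whatever $\e_0$ and $\e$ are. Estimate (\ref{result}) supplies this part of the conclusion.
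\end{remark}

\section{Examples}\label{ex}

Like \cite[Theorem 1]{YHW}, the examples concern the design model (\ref{plant}); they are not simulations of a particular vehicle. Throughout,
\begin{equation}\label{toy}
f=p=0,\qquad g_0=-1,\qquad D^*\equiv1,
\end{equation}
so that $\dot x_2=\Delta_s-g(u)$, $\delta=x_2/D$ and $b=\alpha_2/\e_0^2$.

Solutions do not escape in finite time. Indeed, $x$ and $\hat x$ obey equations of linear growth, and $u$ enters $\bar u$ and $w$ only through the bounded functions $g(u)$ and $g'(u)u$. So $\X$ and $u_c$ are bounded on bounded time intervals, and by (\ref{filter}) so is $u$.

\begin{example}[the printed theorem is false]\label{ex1}
Let $\Delta_s\equiv2$ and $x(0)=0$. Then $1\le\dot x_2\le3$, so $t\le x_2\le3t$ and $D\ge1+t^2/2$. Consequently $\delta$ and $\dot\delta=\dot x_2/D-\delta^2$ are bounded. The bounds imposed on the design model in \cite{YHW} hold, and so does Assumption \ref{ass}. Yet $x_1\to\infty$ for every choice of the gains, and for either form of $G$.
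\end{example}

In Example \ref{ex1} the uncertainty exceeds the control authority. The next example shows that excluding this does not restore the theorem.

\begin{example}[small data do not suffice]\label{ex2}
Let $a>0$ and $\kappa>0$ be arbitrary. For all sufficiently small $\e_0$ and all $\e\le1$, there are an uncertainty with $|\Delta_s(t)|\le\kappa$ and a solution with bounded $\delta,\dot\delta$ such that
\[
\|x(t)-[a,0,0]^T\|\le\kappa\qquad\text{for all }t\ge0.
\]
The proof, given in the Appendix, shows that the Nussbaum gain makes $g(u)$ oscillate rapidly with nearly zero mean.
\end{example}

\begin{example}[the hypothesis on $u$ can be met]\label{ex3}
Let $\Delta_s\equiv\frac12$, and put $H=k+\frac12+\frac12b^2D^2$. From (\ref{filter}), (\ref{ctrla}) and (\ref{ubar}),
\[
\dot w=\big(g'(u)N(\X)-1\big)\bar u-bx_2-Hw,\qquad g'(u)=1-(y+w)^2.
\]
There is an equilibrium with $x_1=x_2=w=0$, $g(u)=\frac12$ and $\X=\X_e$, where $\X_e\in(-4,-3)$ solves $N(\X_e)=\frac43$. Its $\eta$ is determined by (\ref{eta}) and its $x_0$ by (\ref{virt}). At this point $\bar u_e=g'(u)u/\tau>0$ and $\beta=-\frac34N'(\X_e)>0$.

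Equation (\ref{eta}) is decoupled and stable, so it can be omitted from the linearization. Let $\zeta$ and $\chi$ be the deviations of $[x_0/\e_0^2,x_1/\e_0,x_2]^T$ and $\X$. The linearized system is
\begin{gather*}
\dot\zeta=\e_0^{-1}A_0\zeta-[0,0,1]^Tw,\qquad \dot\chi=\gamma_x\bar u_ew,\\
\dot w=-\big(H+\tfrac43\bar u_e\big)w-\beta\bar u_e\chi+c^T\zeta,
\end{gather*}
where $\|c\|\le C\e_0^{-2}$ and $H\ge\frac12\alpha_2^2\e_0^{-4}$. Let $P_0>0$ solve $P_0A_0+A_0^TP_0=-I_3$. Then $V=\e_0^{-1}\zeta^TP_0\zeta+\frac12w^2+\beta\chi^2/(2\gamma_x)$ satisfies
\[
\dot V\le-\e_0^{-2}\|\zeta\|^2+C\e_0^{-2}\|\zeta\||w|-\tfrac12\alpha_2^2\e_0^{-4}w^2.
\]
For small $\e_0$ the right side is negative definite in $(\zeta,w)$, and $\zeta\equiv0$, $w\equiv0$ force $\chi\equiv0$. By LaSalle's principle the linearization is asymptotically stable, so the equilibrium is locally exponentially stable. Thus, for all small $\e_0$ and all $\e$, the hypotheses of Theorem \ref{main} on the solution hold with $U=1$ on a nonempty open set of initial states. This set may depend on the gains.
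\end{example}

\section{Conclusions}\label{con}

The guidance law of \cite{YHW} does not guarantee tracking under the assumptions stated there. With the misprint corrected and for small $\e_0,\e$, it does achieve the explicit bound (\ref{result}) along every solution that satisfies the flight-domain bounds and has bounded $u$. This follows from interpolation, the identity (\ref{identity}) and the scalar inequality (\ref{scalar}). Boundedness of $u$ is a condition on the closed-loop solution, and apart from Example \ref{ex3} we give no conditions on the data that ensure it.

\section*{APPENDIX}

\subsection*{The Proof of Lemma \ref{lobe}}
One endpoint of $J$ has modulus at least $L/2$, so $|s|\ge L/4$ on the quarter of $J$ next to it. This quarter has length at least $4$, and hence contains an interval $[2j-1,2j+1]$ with $j\in\mathbb Z$. There $N$ has constant sign, so $|M(2j+1)-M(2j-1)|\ge\frac4\pi e^{L^2/16}\ge e^L$. \qed

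\subsection*{The Proof of Lemma \ref{landau}}
Put $z_j=z(t+jh)$. Taylor's formula gives $z_j=z_0+jhz'(t)+\frac12j^2h^2z''(t)+R_j$ with $|R_j|\le\frac16j^3h^3M_3$. The two bounds follow from
\[
h^2z''(t)=z_2-2z_1+z_0-R_2+2R_1,\qquad
2hz'(t)=4z_1-z_2-3z_0-4R_1+R_2.
\]
\qed

\subsection*{The Proof for Example \ref{ex2}}
This argument is not used in Theorem \ref{main}. We may assume $\kappa\le\frac12\min\{a,1\}$. Start from $x(0)=[a,0,0]^T$, $\hat x(0)=0$ and $u(0)=\X(0)=0$, and generate the function $\Delta_s(t)$ by
\[
\dot\nu=g(u)-\nu,\qquad \nu(0)=0,\qquad \Delta_s=\nu-\xi_0-3\xi_1-3\xi_2,
\]
where $\xi=[x_0-a,\ x_1,\ x_2+\nu]^T$. Then
\[
\dot\xi_0=\xi_1,\qquad \dot\xi_1=\xi_2-\nu,\qquad \dot\xi_2=-\xi_0-3\xi_1-3\xi_2,\qquad \xi(0)=0.
\]
This is a stable linear system with input $\nu$. Hence there is $\mu>0$, independent of the gains, such that $|\nu|\le\mu$ on $[0,T]$ implies $|\Delta_s|\le\kappa$ and $\|x-[a,0,0]^T\|\le\kappa$ on $[0,T]$. In particular $D\ge\frac12$, so $\delta$ and $\dot\delta$ are bounded. We show that on such an interval $\nu=O(\e_0)$, uniformly in $T$ and $\e\le1$. For small $\e_0$, continuity then gives $|\nu|<\mu$ for all time, which proves the claim.

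Since $\eta(0)=0$, (\ref{eta}) gives $\eta=O(\e)$, so $\hat x_2$ and $\dot{\hat x}_2$ are $O(1)$. Put $S=-\X$. By (\ref{virt}) and (\ref{ubar}),
\[
w=-\alpha_3x_0\e_0^{-3}(1+O(\e_0)),\qquad
\dot S=\tfrac12\gamma_x(\alpha_2\alpha_3Dx_0)^2\e_0^{-10}(1+O(\e_0)).
\]
Thus $S$ increases, and $S\ge\e_0^{-9}/C$ for $t\ge\e_0$. For such $t$, solve (\ref{filter}) with $S$ as the variable of integration:
\[
u(t)=\int_0^S\omega(\sigma)e^{\sigma^2}\cos\Big(\frac\pi2\sigma\Big)\mathrm d\sigma,\qquad
\omega(S(t'))=\frac{e^{-(t-t')/\tau}}{\gamma_x|w(t')|}.
\]
Here $0<\omega\le C\e_0^3$, and $\omega\ge\e_0^3/C$ on $[S-1,S]$. Integration over $[S-1/S,S]$ shows that
\[
Z:=\int_0^S\omega(\sigma)e^{\sigma^2}\,\mathrm d\sigma\ge\frac{\e_0^3e^{S^2}}{CS}.
\]
Since $\sigma^2\le S^2-S(S-\sigma)$ on $[0,S]$, we also have
\[
\Big|u-Z\cos\Big(\frac\pi2S\Big)\Big|\le C\e_0^3\int_0^S(S-\sigma)e^{\sigma^2}\,\mathrm d\sigma\le\frac{C\e_0^3e^{S^2}}{S^2}\le\frac{CZ}{S}.
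\]
It follows that $g(u)=\sgn\cos(\frac\pi2S)+O(\e_0)$ whenever $t\ge\e_0$ and $|\cos(\frac\pi2S)|\ge\e_0$.

Consider a subinterval of $[\e_0,T]$ of length $\e_0$. The functions $D$ and $x_0$ have bounded derivatives and positive lower bounds. So on this subinterval $\dot S$ is constant up to a factor $1+O(\e_0)$, and $S$ covers at least $\e_0^{-9}/C$ periods of the cosine. Changing the variable to $S$, we see that the time average of $\sgn\cos(\frac\pi2S)$ is $O(\e_0)$, and so is the fraction of time on which $|\cos(\frac\pi2S)|<\e_0$. The average of $g(u)$ over the subinterval is therefore $O(\e_0)$.

Finally, split $\nu(t)=\int_0^te^{-(t-t')}g(u(t'))\,\mathrm dt'$ into such subintervals and two end pieces of length at most $\e_0$. The weight is constant up to a factor $1+O(\e_0)$ on each piece, and its total integral is at most $1$. Hence $\nu=O(\e_0)$. \qed

\end{document}
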